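# The Value of Feedback in Active Information Acquisition against an Evading Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active Information Acquisition planners compute sensor trajectories offline because, for linear Gaussian targets, a separation principle shows that feedback cannot help. This paper determines how much of that principle survives when the target also applies an unknown disturbance, limited by a known budget and chosen in reaction to the sensor. We consider linear models with Gaussian noise, finitely many sensor controls, horizon $N$ and worst-case mean square error. The value of feedback is the largest factor, over all such systems, by which feedback improves on randomized open-loop planning. For an energy budget and fixed disturbance dimension, this value is $\Theta(1)$ if the target observes nothing, $\Theta(\log N)$ if it watches the sensor move, and $\Theta(1)$ again if it also intercepts the measurements. For the first and third kinds of target and every time-invariant, additive, symmetric convex budget, it equals the squared type-2 constant of the budget set, up to universal constants. The upper bounds are achieved by random mixtures of fixed trajectories with Kalman filters. The lower bounds hold against open-loop plans with arbitrary estimators, and use systems whose size grows with $N$.

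## I. Introduction

Active Information Acquisition (AIA) is the problem of moving a sensor so as to estimate the state of a target. In linear Gaussian models the error covariance does not depend on the measured values, so a trajectory fixed in advance is as good as any feedback policy [2], [3]. This separation principle underlies the tree-search planners used for AIA.

Wakulicz, Kong and Sukkarieh [1] extended these planners to targets with unknown disturbances, such as maneuvers and attacks. They optimize the covariances of the unknown input filter of [4] over fixed trajectories, and leave the statistical meaning of that problem open. Their setting raises a basic question. A target that evades or attacks can respond to the sensor, and it has limited resources. Is it still safe to plan without feedback?

Robust sensor scheduling under energy constraints is studied in [5], and randomized sensing against adversaries in [6]. For a fixed experiment, linear estimators are nearly minimax over many convex sets [7], [8], and type 2 plays a role in such questions [9]. Adaptive measurements can outperform randomized nonadaptive ones on particular convex sets [10]–[12]. In [7]–[12], however, the unknown vector is fixed before the experiment. A reacting target poses a different problem, because the sensor can steer toward trajectories on which the target's response exceeds its budget. To our knowledge, the value of feedback against such a target has not been determined.

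We compare three kinds of target. A *blind* target observes nothing. A *watching* target sees its own state and the sensor's controls. An *intercepting* target also reads the measurements. Firstly, for blind and intercepting targets, we determine the value of feedback for every time-invariant, additive, symmetric convex budget. Secondly, for watching targets with an energy budget, we show that it has order exactly $\log N$. Thus, under an energy budget, separation holds up to a constant against the weakest and the strongest target, but fails for the one in between. Finally, we show that separation is exact for unlimited disturbances, which gives the problem of [1] a minimax meaning.

Several ingredients come from elsewhere. The comparison with a Gaussian prior follows [8]; the upper bound for blind targets adapts that method and is included for comparison. We also use the rotation argument of Maurey and Pisier [13] and the online principal component rule of [14]. The difficulty faced by a watching target resembles those in Witsenhausen's problem [15] and in coding with common reconstruction [16].

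## II. Preliminaries and Problem Formulation

### A. Preliminaries of sensing under unknown inputs

Following [1], consider the system

$$
x_{k+1}=f(x_k,u_k),\qquad y_{k+1}=A_ky_k+G_kd_k+w_k,\qquad 0\le k<N,
$$

$$
z_k=C_k(x_k)y_k+R_k(x_k)^{1/2}\nu_k,\qquad 1\le k\le N.
$$

The initial sensor state $x_0$ is known, the controls $u_k$ lie in a finite set $\mathcal U$, and $R_k\succ0$. The vectors $y_0,w_k,\nu_k$ are independent centered Gaussians. Each $\nu_k$ is standard, while $y_0$ and $w_k$ may have singular covariances. The disturbances $d_k\in\mathbb R^{n_d}$ are stacked into $d\in\mathbb R^m$, where $m=Nn_d$.

At time $k$ the sensor estimates a prescribed linear function $s_k$ of $y_0,\dots,y_k,d_0,\dots,d_{k-1}$. With $|\cdot|$ the Euclidean norm, the loss is

$$
\ell=\sum_{k=1}^N|s_k-\hat s_k|^2 .
$$

This covers running and terminal errors in both the state and the input.

Fix a plan $\sigma\in\mathcal U^N$ and a causal linear filter. For fixed $d$, the expected loss has the form $\alpha+d^{\mathrm T}Md$, with $\alpha\ge0$ and $M\succeq0$. If $d\sim\mathcal N(0,S)$ independently of the noises, the optimal estimator is the Kalman filter for the state augmented by $d$. Its cost is

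$$
J(\sigma,S)=\min_{\text{linear filters}}\{\alpha+\operatorname{tr}MS\}.
$$

Hence $J$ is nondecreasing in $S$, and

$$
J(\sigma,tS)\ge tJ(\sigma,S),\qquad 0\le t\le1. \tag{1}
$$

Throughout, $g$ denotes a standard Gaussian vector, and $c,C$ denote positive universal constants.

### B. Problem Formulation

A *feedback strategy* uses a private random seed. Both $u_k$ and $\hat s_k$ may depend on the seed and on $z_1,\dots,z_k$. We denote this information by $\mathcal F_k$. A strategy is *open-loop* if its controls depend only on the seed; its estimator may be nonlinear. It is *linear* if it chooses at random among finitely many plans, each with a linear filter.

The target also has a private seed. Besides that seed, its choice of $d_k$ may use the following information.

| Target | Information |
|---|---|
| blind (bl) | none |
| watching (wa) | $y_0,\dots,y_k$ and $u_0,\dots,u_k$ |
| intercepting (in) | the above and $z_1,\dots,z_k$ |

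A target is *admissible* if $d\in\mathcal D_N$ whatever it observes, where $\mathcal D_N$ is as follows.

**Assumption 1.** The budget set is

$$
\mathcal D_N=\Big\{d:\ \sum_{k=0}^{N-1}\psi(d_k)\le1\Big\}.
$$

Here $\psi:\mathbb R^{n_d}\to[0,\infty]$ is convex, even and lower semicontinuous, $\psi(0)=0$, and $\{\psi\le1\}$ is a bounded neighborhood of zero.

The *energy budget* is $\psi=|\cdot|^2$. For each kind of target $X$, define

$$
V^X_{\rm fb}=\inf_{\text{feedback strategies}}\ \sup_{\text{admissible targets of kind }X}\mathbb E\,\ell .
$$

Define $V^X_{\rm ol}$ and $V^X_{\rm lin}$ likewise for open-loop and linear strategies. Then $V^X_{\rm fb}\le V^X_{\rm ol}\le V^X_{\rm lin}$, and each value is nondecreasing in the target's information.

**Definition 1.** For given $N$ and $\psi$, the *value of feedback* is

$$
\Delta^X_N=\sup\ V^X_{\rm ol}/V^X_{\rm fb}.
$$

The supremum is over all systems and losses of the above form with $V^X_{\rm fb}>0$.

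**Definition 2.** Let $\|\cdot\|$ be the norm with unit ball $\mathcal D_N$, and let $\mathcal C_N=\operatorname{conv}\{dd^{\mathrm T}:d\in\mathcal D_N\}$. The *type-2 constant* of the budget is

$$
\tau_N=\max_{S\in\mathcal C_N}\mathbb E\|S^{1/2}g\|\ \ge\sqrt{2/\pi}.
$$

This is the first-moment version of the usual Gaussian type-2 constant [13].

## III. Suboptimality bounds for open-loop planning

All proofs are given in the Appendix.

### A. Reduction to Gaussian planning problems

A *response* is a map $\delta:\mathcal U^N\to\mathcal D_N$ such that $\delta_k(\sigma)$ depends only on $u_0,\dots,u_k$. For blind targets, we allow only constant responses. Regard $\delta$ as one long vector, and let $\mathcal K^X$ be the convex hull of the matrices $\delta\delta^{\mathrm T}$. Each $\Gamma\in\mathcal K^X$ has a diagonal block $\Gamma^\sigma\in\mathcal C_N$ for each plan $\sigma$. Set

$$
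\Phi^X=\max_{\Gamma\in\mathcal K^X}\ \min_{\sigma}J(\sigma,\Gamma^\sigma), \tag{2}
$$

and let $\Gamma_*$ be a maximizer. Note that $\Phi^{\rm wa}=\Phi^{\rm in}$.

**Lemma 1.** For each kind of target, $V^X_{\rm lin}\le2\Phi^X$. This bound is achieved by a random choice among plans minimizing $J(\sigma,\Gamma_*^\sigma)$, each used with its Kalman filter.

To bound feedback strategies from below, we use *Gaussian targets*, which have the form

$$
d_k=d_k^0-c_k,\qquad d_k^0=T_k(u_0,\dots,u_k)\zeta .
$$

Here $\zeta$ is a standard Gaussian seed, $T_k$ is a matrix, and $c_k$ is a function of $u_0,\dots,u_k,z_1,\dots,z_k$. Let $S^\sigma$ be the covariance of $d^0$ under the fixed plan $\sigma$. Such a target becomes admissible after *truncation*: it applies zero from the first step at which it would exceed the budget.

**Lemma 2.** Suppose a Gaussian target satisfies $J(\sigma,S^\sigma)\ge V$ for all $\sigma$. Then every feedback strategy has $\mathbb E\ell\ge V$ against it. If also $\mathbb P(d\notin\mathcal D_N)\le1/6$ under that strategy, then $\mathbb E\ell\ge V/4$ against the truncated target.

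Without a budget, we can let the variance tend to infinity, as suggested in [1].

**Proposition 1.** Replace $\mathcal D_N$ by $\mathbb R^m$. For each kind of target, if $V^X_{\rm fb}$ is finite, it is attained by a single fixed plan and a linear filter whose error does not depend on $d$.

This also covers the log-determinant cost of [1]. Suppose some feedback strategy keeps the error second moments of $y_N$ and $d_{N-1}$ below $P\succ0$ and $P^d\succ0$ for every $d$. Weight the loss by their inverses. Proposition 1 then gives a fixed plan and an unbiased linear filter with

$$
\operatorname{tr}(P^{-1}\Sigma_N)+\operatorname{tr}\big((P^d)^{-1}\Sigma^d_{N-1}\big)\le \dim y_N+n_d .
$$

The arithmetic–geometric mean inequality yields $\det\Sigma_N\det\Sigma^d_{N-1}\le\det P\det P^d$.

### B. Suboptimality bounds for blind and intercepting targets

**Theorem 1.** Under Assumption 1, every system satisfies

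$$
V^X_{\rm lin}\le1152\,\tau_N^2\,V^X_{\rm fb},\qquad X\in\{{\rm bl},{\rm in}\}.
$$

Conversely, for every such budget and every $N\ge8$, some system satisfies

$$
V^{\rm bl}_{\rm ol}\ge\frac{\tau_N^2}{648}\,V^{\rm in}_{\rm fb},\qquad V^{\rm bl}_{\rm fb}>0 .
$$

In particular, for $N\ge8$, both $\Delta^{\rm bl}_N$ and $\Delta^{\rm in}_N$ lie between $\tau_N^2/648$ and $1152\,\tau_N^2$.

The upper bound uses the fact that an intercepting target can subtract whatever the sensor can predict about its next disturbance. This leaves the sensor's uncertainty unchanged and prevents it from draining the budget. The lower bound needs only one feedback decision and a scalar quantity of interest. It applies to watching targets as well.

### C. Suboptimality bounds for watching targets

A watching target cannot compute the sensor's prediction. The next lemma protects an energy budget without that prediction, at a logarithmic cost.

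**Lemma 3.** Consider the energy budget, and put $L=\lceil\log_4m\rceil$. For every $\Gamma\in\mathcal K^{\rm wa}$, there is a Gaussian target with all $c_k=0$ such that

1. $S^\sigma\succeq\Gamma^\sigma/(3L+1)$ for every plan $\sigma$;
2. $\mathbb E|d|^2\le18$ under every feedback strategy.

The logarithm cannot be removed. Suppose the sensor has two estimates of a vector. One has a Gaussian error $e$ hidden from the target, and the other has an error $n$ chosen by the target. The sensor knows $e-n$. It can use this difference to select a subspace on which it has a smaller error that is still hidden, even though the selection is public.

**Lemma 4.** Let $\kappa=10^{-5}$ and let $p$ be a positive multiple of $4$. There is a randomized rule that maps $v\in\mathbb R^p$ to a $(p/2)\times p$ matrix $U$ with orthonormal rows and has the following property. Suppose

$$
v=e-n,\qquad e\sim\mathcal N(0,tI),\quad 0<t\le1,
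$$

where $n$ is fixed and $|n|\le18\sqrt p$. Then the pair $(U,\ Ue-\kappa tUv)$ is within total variation distance $Ce^{-cp}$ of a pair $(U,e^+)$ in which $e^+$ is independent of $U$ and

$$
e^+\sim\mathcal N\big(0,\,t(1-\kappa t)I\big).
$$

Each use of the lemma increases the precision $1/t$ by at least $\kappa$. It can be repeated on the order of $\log N$ times before the dimensions run out.

**Theorem 2.** For the energy budget, every system satisfies

$$
V^{\rm wa}_{\rm lin}\le V^{\rm in}_{\rm lin}\le864\big(3\lceil\log_4(Nn_d)\rceil+1\big)V^{\rm wa}_{\rm fb}.
$$

Conversely, $\Delta_N^{\rm wa}\ge c\log N$ for all $N\ge2$. Hence, for fixed $n_d$,

$$
\Delta^{\rm bl}_N=\Theta(1),\qquad \Delta^{\rm wa}_N=\Theta(\log N),\qquad \Delta^{\rm in}_N=\Theta(1).
$$

The two theorems also give the value of keeping measurements secret. For the energy budget, $\tau_N\le1$, so $V^{\rm in}_{\rm fb}\ge V^{\rm wa}_{\rm ol}/1152$. Consequently, for fixed $n_d$, the largest possible ratio $V^{\rm in}_{\rm fb}/V^{\rm wa}_{\rm fb}$ is also $\Theta(\log N)$.

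## IV. Illustrative Examples

The target simulated in [1] makes a few abrupt maneuvers. For scalar disturbances and an integer $1\le r\le N$, consider the convex hull of sequences with at most $r$ nonzero entries, each of magnitude at most one. This is the budget with $\psi(a)=|a|/r$ for $|a|\le1$ and $\psi(a)=\infty$ otherwise. Its norm is $\max(\|d\|_\infty,\|d\|_1/r)$.

Every $S\in\mathcal C_N$ has $S_{kk}\le1$ and $\operatorname{tr}S\le r$. Therefore

$$
\tau_N\le\sqrt{2\ln(2N)}+\sqrt{N/r}.
$$

The choices $S=(r/N)I$ and $S=I_r\oplus0$ give $\tau_N^2\ge c(N/r+\log r)$. Since $\ln N\le\ln r+N/r$, these bounds have the same order. Theorem 1 gives the following rates for blind and intercepting targets.

| Budget | Value of feedback |
|---|---|
| energy | $\Theta(1)$ |
| amplitude ($r=N$) | $\Theta(\log N)$ |
| convex hull of $r$ bounded maneuvers | $\Theta(N/r+\log N)$ |
| total impulse ($r=1$) | $\Theta(N)$ |

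Randomizing the plan is essential in these results. Suppose the sensor must estimate a standard Gaussian constant $\eta$ from one nearly noiseless reading of $\eta+d_j$. It chooses $j\le N-2$ with its last control. Under the energy budget, every fixed choice has worst-case error of order one, while a uniform random choice has error $O(1/N)$.

## V. Conclusion and Discussions

For unlimited disturbances, the fixed trajectories considered in [1] lose nothing against feedback. With an energy budget, randomized open-loop planning loses at most a logarithmic factor. That factor is attained when the target sees the sensor's motion but not its data. For blind and intercepting targets, the type-2 constant determines the loss for every budget satisfying Assumption 1.

The constants have not been optimized, and the logarithmic gain in our construction appears only at extremely long horizons. The systems used for the lower bounds have no process noise, and their state dimensions and control sets grow with $N$. We do not give an efficient algorithm for (2). The rates in fixed state dimension remain open, as do matching upper bounds for watching targets with other budgets.

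## VI. Appendix A: Proofs for main results

### A. Proofs for results in Section III-A

*Proof of Lemma 1.* Against a response $\delta$, a linear strategy has cost $\mathbb E[\alpha+\delta(\sigma)^{\mathrm T}M\delta(\sigma)]$. This is affine in the mixture and in $\delta\delta^{\mathrm T}$. Since $\mathcal K^X$ is compact and convex, the minimax theorem [17] gives

$$
\inf_{\text{linear strategies}}\ \max_\delta\ \mathbb E[\alpha+\delta(\sigma)^{\mathrm T}M\delta(\sigma)]=\Phi^X. \tag{3}
$$

The infimum is attained. By convexity, one filter per plan suffices. Along a minimizing sequence we may assume that the probabilities of the plans converge. Since $R_k\succ0$, a bound on $\alpha$ bounds the filter coefficients. Thus the filters of plans with positive limiting probability converge along a subsequence. The other plans contribute nonnegative terms and can be dropped.

Against $\Gamma_*$, the optimal mixture costs at most $\Phi^X$, while each of its components costs at least $J(\sigma,\Gamma_*^\sigma)\ge\Phi^X$. Every component is therefore a minimizing plan with its Kalman filter.

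Now take any admissible target of kind $X$. The filtering error is the sum of a noise term and a term linear in $d$, so

$$
\mathbb E\ell\le2\,\mathbb E\alpha+2\,\mathbb E\,d^{\mathrm T}Md .
$$

Condition on the target's seed and on $y_0,w,\nu$, all of which are independent of the sensor's seed. The target then acts as a response, and (3) bounds the right side by $2\Phi^X$. ∎

*Proof of Lemma 2.* Given $\mathcal F_k$, the control $u_k$ and the offset $c_k$ are known. Thus $z_{k+1}$ is a known affine function of $(\zeta,y_0,w)$ plus independent Gaussian noise. By induction, the conditional law of $(\zeta,y_0,w)$ given $\mathcal F_k$ is Gaussian. Its mean is a function of past controls and measurements. Its covariance is the one obtained by fixing the realized controls in advance and setting the offsets to zero.

Let $j_k=\operatorname{tr}\operatorname{Cov}(s_k\mid\mathcal F_k)$. Along every realized plan, $\sum_kj_k=J(\sigma,S^\sigma)\ge V$. This proves the first claim.

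For the second claim, put $j_k'=\min\{j_k,(V-\sum_{i<k}j_i)_+\}$, so that $\sum_kj_k'=V$. Let $\ell_k=|s_k-\hat s_k|^2$ and $\mu_k=\mathbb E[\ell_k\mid\mathcal F_k]\ge j_k$. The squared length of an $\mathcal N(a,\Sigma)$ vector has variance

$$
2\operatorname{tr}\Sigma^2+4a^{\mathrm T}\Sigma a\le2(|a|^2+\operatorname{tr}\Sigma)^2 .
$$

Hence $\mathbb E[\ell_k^2\mid\mathcal F_k]\le3\mu_k^2$. Define

$$
Z_k=j_k'\min\{\ell_k/\mu_k,\ 3/2\}\le\ell_k,
$$

with $Z_k=0$ if $\mu_k=0$. Since $\min(a,3/2)\ge a-a^2/6$, we have $\mathbb E[Z_k\mid\mathcal F_k]\ge j_k'/2$. Also $\sum_kZ_k\le3V/2$. Therefore

$$
\mathbb E[\ell\,\mathbf 1_{d\in\mathcal D_N}]\ge\frac V2-\frac{3V}2\cdot\frac16=\frac V4 .
$$

Truncation changes nothing on the event $d\in\mathcal D_N$. ∎

*Proof of Proposition 1.* Apply Lemma 2 to the blind target $d\sim\mathcal N(0,tI)$. There are finitely many plans, so along a sequence $t\to\infty$ one fixed plan has filters satisfying

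$$
\alpha_t+t\operatorname{tr}M_t\le V^X_{\rm fb}.
$$

Their coefficients are bounded because $R_k\succ0$. A subsequential limit has $M=0$ and $\alpha\le V^X_{\rm fb}$. Its error does not depend on $d$, so its cost is $\alpha$ against every target. ∎

### B. Proof of Theorem 1

**Upper bound.** The vector $\Gamma_*^{1/2}\zeta$ lies in the linear span of the responses, so it depends causally on the plan. Let $d^0$ be its component for the realized plan, divided by $12\tau_N$. By (1),

$$
J(\sigma,S^\sigma)\ge\Phi^X/(144\tau_N^2)\quad\text{for every }\sigma .
$$

By Lemmas 1 and 2, it remains to choose offsets for which $\mathbb P(d\notin\mathcal D_N)\le1/6$. For a blind target, take $c_k=0$ and use Markov's inequality.

For an intercepting target, take $c_k=\mathbb E[d_k^0\mid\mathcal F_k]$. By the proof of Lemma 2, the target can compute this quantity. Given $\mathcal F_k$, the disturbance $d_k$ is then centered Gaussian with a covariance

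$$
\widetilde S_k^\sigma\preceq(\Gamma_*^\sigma)_{kk}/(12\tau_N)^2
$$

that depends only on $u_0,\dots,u_k$.

Fix $\sigma$, and take *independent* vectors $\xi_k\sim\mathcal N(0,\widetilde S_k^\sigma)$. The set $\mathcal D_N$ is invariant under sign changes of individual $d_k$. Averaging over these signs shows that the block diagonal part of $\Gamma_*^\sigma$ lies in $\mathcal C_N$. Decreasing a Gaussian covariance decreases the expected norm, so $\mathbb E\|\xi\|\le1/12$.

Put $Y_k=\min\{\psi(\xi_k),1\}$ and $q_k(\sigma)=\mathbb EY_k$. Convexity gives $\sum_k\psi(\xi_k)\le\|\xi\|$ whenever $\|\xi\|\le1$. Hence $1-e^{-\sum Y_k}\le\|\xi\|$ always. By independence,

$$
\frac{11}{12}\le\prod_k\mathbb Ee^{-Y_k}\le\exp\Big(-(1-e^{-1})\sum_kq_k(\sigma)\Big).
$$

Thus $\sum_kq_k(\sigma)<1/6$ for every plan. Under any feedback strategy, conditioning the $k$th term on $\mathcal F_k$ now gives

$$
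\mathbb P(d\notin\mathcal D_N)\le\mathbb E\sum_k\min\{\psi(d_k),1\}=\mathbb E\sum_kq_k(\sigma)\le\frac16 .
$$

**The system for the lower bound.** Let $n=\lfloor(N-2)/2\rfloor$. Since $N\le3n$, splitting the horizon into three windows gives $\tau_N\le3\tau_n$. For the rest of this proof, $\|\cdot\|$ is the norm of $\mathcal D_n$.

By continuity, we can choose a positive definite $S=\sum_jp_ja_ja_j^{\mathrm T}\in\mathcal C_n$, with $a_j\in\mathcal D_n$ and probabilities $p_j$, such that

$$
\tau:=\mathbb E\|S^{1/2}g\|\quad\text{satisfies}\quad\tau^2\ge\tfrac89\tau_n^2 .
$$

Use coordinates on $\mathbb R^{nn_d}$ in which $S=I$.

The target state consists of a register storing past disturbances and a constant $\eta\sim\mathcal N(0,\varsigma^2)$, where $\varsigma=2\max_j|a_j|$. The loss is the terminal squared error in $\eta$. Let $h_1,h_2\in\mathcal D_n$ be the first two disturbance windows of length $n$, and put

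$$
\xi(\theta)=h_1\cos\theta+h_2\sin\theta,\qquad \xi'(\theta)=-h_1\sin\theta+h_2\cos\theta .
$$

The control $u_{N-2}$ selects an angle $\theta$, which the sensor state retains. The control $u_{N-1}$ selects a Euclidean unit vector $\varphi$. Both come from finite $\epsilon$-nets. The only informative measurements are

$$
z_{N-1}=\xi(\theta)+\epsilon\nu_{N-1},\qquad z_N=\eta+\langle\varphi,\xi'(\theta)\rangle+\epsilon\nu_N .
$$

The noise in $z_N$ ensures that $V^{\rm bl}_{\rm fb}>0$.

**Open-loop strategies.** A blind target draws $j$ with probability $p_j$ and a uniform angle $\theta_0$. It applies

$$
(h_1,h_2)=(a_j\cos\theta_0,\ a_j\sin\theta_0)/\sqrt2,
$$

followed by zeros. This is admissible by convexity and symmetry.

Fix the plan $(\theta,\varphi)$. Reveal $j$, $\cos(\theta_0-\theta)$ and the measurement noises to the estimator. Its remaining observation is $z=\eta\pm a$, with a fair unknown sign and known magnitude

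$$
a=|\langle\varphi,a_j\rangle\sin(\theta_0-\theta)|/\sqrt2\le\varsigma/2 .
$$

The least mean square error is

$$
a^2\big(1-\mathbb E\tanh^2(az/\varsigma^2)\big)\ge a^2\Big(1-\frac{a^2(\varsigma^2+a^2)}{\varsigma^4}\Big)\ge\frac{a^2}2 .
$$

Since $S=I$, we have $\mathbb Ea^2=1/4$. Thus $V^{\rm bl}_{\rm ol}\ge1/8$.

**A feedback strategy.** Define

$$
F(\xi)=\frac{\tau^2}{24}\int_{1/\tau^2}^{25/\tau^2}\mathbb E\|\xi+\sqrt t\,g\|\,dt .
$$

This function is smooth, convex and $1$-Lipschitz for $\|\cdot\|$. For $\|\xi\|\le2$, the heat equation gives

$$
\operatorname{tr}\nabla^2F(\xi)=\frac{\tau^2}{12}\big(\mathbb E\|\xi+5g/\tau\|-\mathbb E\|\xi+g/\tau\|\big)\ge\frac{\tau^2}{12}(5-3)=\frac{\tau^2}6 .
$$

On that ball, put $H=\nabla^2F/\operatorname{tr}\nabla^2F$. Extend $H$ continuously to the whole space by radial projection. It is positive semidefinite and has trace one.

First ignore the nets and the measurement noise. The sensor draws $\theta$ uniformly and observes $\xi(\theta)$. It then draws $\varphi$ from an orthonormal eigenbasis of $H(\xi(\theta))$, using the eigenvalues as probabilities. It reports $\hat\eta=z_N$.

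Even an intercepting target fixes $h_1,h_2$ before seeing $\theta$. The second derivative of the periodic function $F(\xi(\theta))$ has mean zero, and $\xi''=-\xi$. The conditional mean square error is therefore

$$
\mathbb E_\theta\,\xi'^{\mathrm T}H(\xi)\xi'
\le\frac6{\tau^2}\mathbb E_\theta\,\xi'^{\mathrm T}\nabla^2F(\xi)\xi'
=\frac6{\tau^2}\mathbb E_\theta\langle\nabla F(\xi),\xi\rangle
\le\frac6{\tau^2}\cdot\frac4\pi<\frac8{\tau^2}.
$$

Here we used $\langle\nabla F(\xi),\xi\rangle\le\|\xi\|\le|\cos\theta|+|\sin\theta|$.

In the actual system, use $H(z_{N-1})$ and round $\theta,\varphi$ to the nets. Since $H$ is bounded and continuous, the error converges to the one above as $\epsilon\to0$, uniformly on the compact set $\mathcal D_n\times\mathcal D_n$. For small $\epsilon$, we obtain $V^{\rm in}_{\rm fb}\le8/\tau^2\le81/\tau_N^2$. ∎

### C. Proofs for results in Section III-C

*Proof of Lemma 3.* In this proof, number the scalar coordinates of $d$ in time order as $d_1,\dots,d_m$. The rows of $\Gamma^{1/2}$ give, for each plan, vectors $l_1,\dots,l_m$ with Gram matrix $\Gamma^\sigma$. The vector $l_k$ depends only on controls that the target has seen when it chooses $d_k$. Moreover, $\sum_k|l_k|^2=\operatorname{tr}\Gamma^\sigma\le1$.

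**Step 1: a causal decomposition into scales.** Introduce an auxiliary time $t\in[0,m]$. Put $\rho_0(t)=l_k$ on $[k-1,k)$ and $\lambda_i=4^{-i}$. For $i=0,\dots,L$, maintain a growing subspace $W_i(t)$, initially zero. With $P_W$ the orthogonal projection onto $W$, set

$$
b_i=P_{W_i}\rho_i,\qquad \rho_{i+1}=\rho_i-b_i,\qquad Q_i(t)=\int_0^t\rho_{i+1}\rho_{i+1}^{\mathrm T}\,ds .
$$

Whenever the restriction of $Q_i(t)$ to $W_i(t)^\perp$ has eigenvalue $\lambda_{i+1}$, add a corresponding unit eigenvector to $W_i$, chosen by a fixed rule. There are finitely many additions, so all $b_i$ and $\rho_i$ are piecewise constant.

Increments of $Q_i$ are supported on $W_i^\perp$. By induction over the additions, $Q_i$ therefore acts as $\lambda_{i+1}I$ on $W_i$ and is at most $\lambda_{i+1}I$ on $W_i^\perp$. Consequently,

$$
\|\langle\rho_i,h\rangle\|_{L^2}\le\sqrt{\lambda_i}\,|h|,\qquad 0\le i\le L+1. \tag{4}
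$$

Pythagoras' identity gives $\sum_{i\le L}\int|b_i|^2\le1$. For a unit vector $h\in W_i(m)$, the identity $b_{i+1}=\rho_{i+1}-\rho_{i+2}$ gives

$$
\|\langle b_{i+1},h\rangle\|_{L^2}\ge\sqrt{\lambda_{i+1}}-\sqrt{\lambda_{i+2}}=\sqrt{\lambda_i}/4 .
$$

Squaring and summing over orthonormal bases yields, for every plan,

$$
\sum_{i<L}\lambda_i\dim W_i(m)\le16. \tag{5}
$$

**Step 2: the disturbance.** For $i<L$, the target simulates a process $X_i(t)\in W_i(t)$, initially zero. When a unit vector $a$ is added to $W_i$, the process $X_i$ jumps by $\sqrt{\lambda_i}\,\gamma a$, with a fresh standard Gaussian $\gamma$. Between additions,

$$
D_i=\frac{\langle b_i,X_i\rangle}{\sqrt{\lambda_i}},\qquad
dX_i=-\frac{b_i}{\sqrt{\lambda_i}}\Big(\frac{D_i}2+\sum_{i<j<L}D_j\Big)dt+b_i\,dB_i, \tag{6}
$$

where the $B_i$ are independent scalar Brownian motions. With $D=\sum_{i<L}D_i$ and further fresh standard Gaussians $\gamma_k'$, the target applies

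$$
d_k=\int_{k-1}^kD\,dt+\frac{\gamma_k'}{\sqrt m}.
$$

For each fixed plan, $d$ is linear in the Gaussian inputs. There are finitely many plans, so only finitely many jointly Gaussian variables are involved. This is a Gaussian target with zero offsets.

**Step 3: its energy.** Under any feedback strategy, the coefficients on $[k-1,k)$ are determined before the Gaussian inputs of that interval are used. They take finitely many values, so all moments are finite. In Itô's formula for $\sum_i|X_i|^2$, the drift in (6) contributes

$$
-\sum_i\Big(D_i^2+2D_i\sum_{j>i}D_j\Big)=-D^2 .
$$

The diffusion contributes $\sum_i|b_i|^2$. Each jump at scale $i$ contributes $\lambda_i$ in conditional expectation. By (5),

$$
\mathbb E\int_0^mD^2\,dt\le\mathbb E\sum_{i<L}\Big(\int_0^m|b_i|^2dt+\lambda_i\dim W_i(m)\Big)\le17 .
$$

The Cauchy–Schwarz inequality and the independence of each $\gamma_k'$ from the integral in $d_k$ give $\mathbb E|d|^2\le18$.

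**Step 4: its covariance.** Fix a plan and a unit vector $h$. Shift the Gaussian inputs deterministically as follows.

- Shift the variable used when $a$ is added to $W_i$ by $\langle a,h\rangle$.
- Shift $B_i$ by the function with derivative $\lambda_i^{-1/2}\langle\tfrac12(\rho_i+\rho_{i+1})-\rho_L,\,h\rangle$.
- Shift $\gamma_k'$ by $\sqrt m\int_{k-1}^k\langle\rho_L,h\rangle\,dt$.

Note that $\tfrac12b_i+\sum_{i<j<L}b_j=\tfrac12(\rho_i+\rho_{i+1})-\rho_L$. Substitution in (6) shows that $X_i$ shifts by $\sqrt{\lambda_i}P_{W_i}h$. Hence $D$ shifts by $\langle\rho_0-\rho_L,h\rangle$, and $d_k$ shifts by $\langle l_k,h\rangle$.

Measure the scalar shifts in the Euclidean norm, and the Brownian shifts by the $L^2$ norms of their derivatives. By orthonormality and (4), the three parts have squared norms at most $L$, $(5/4)^2L$ and $m\lambda_L\le1$. Their sum is at most $3L+1$.

The variance of a linear functional of the inputs is its squared norm in this Hilbert space. Thus, for every $\beta\in\mathbb R^m$,

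$$
\Big\langle\sum_k\beta_kl_k,\,h\Big\rangle^2\le(3L+1)\,\beta^{\mathrm T}S^\sigma\beta .
$$

Maximizing over $h$ gives $\Gamma^\sigma\preceq(3L+1)S^\sigma$. ∎

*Proof of Lemma 4.* Put $\mu=p/4$, and define the polynomial

$$
\Lambda(y)={}_1F_1(-\mu;\mu;y),\qquad {}_1F_1(a;b;y)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{y^j}{j!},
$$

where $(a)_j$ is the rising factorial. Kummer's equation and transformation [18, §13.2] give

$$
y\Lambda''+(\mu-y)\Lambda'+\mu\Lambda=0,\qquad \Lambda(y)=e^y\,{}_1F_1(2\mu;\mu;-y). \tag{7}
$$

We first show that $\Lambda>0$ on $[0,\mu/6)$. Before the first zero of $\Lambda$, the function $q=-\Lambda'/\Lambda$ satisfies

$$
q(0)=1,\qquad yq'=yq^2-(\mu-y)q+\mu .
$$

At $q=2$ the right side is $6y-\mu<0$. Thus $q$ cannot reach $2$ on this interval, and $\Lambda(y)\ge e^{-2y}>0$.

Write an orthogonal $p\times p$ matrix $O$ as two blocks $U,U_\perp$ of $p/2$ rows each. If $|v|>58\sqrt p$, draw $O$ from Haar measure. Otherwise, draw it with Haar density

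$$
K(O\mid v)=e^{\kappa|Uv|^2/2}\,\Lambda\big(\kappa|U_\perp v|^2/2\big). \tag{8}
$$

This is positive because $Y:=\kappa|v|^2/2<\mu/6$. To check its normalization, assume $v\ne0$. Under Haar measure, $\beta=|U_\perp v|^2/|v|^2$ has the $\mathrm{Beta}(\mu,\mu)$ law, with moments $(\mu)_j/(2\mu)_j$. By (7),

$$
\mathbb E_{\rm Haar}K=e^Y\sum_{j\ge0}\frac{(2\mu)_j}{(\mu)_j}\frac{(-Y)^j}{j!}\,\mathbb E\beta^j=1 .
$$

Now let $v\sim\mathcal N(-n,tI)$. Condition on $O$, on $U_\perp v$, and on the event $|v|\le58\sqrt p$. Multiplying the Gaussian density by (8) shows that $Uv$ has the law

$$
\mathcal N\Big(-\frac{Un}{1-\kappa t},\ \frac{t}{1-\kappa t}I\Big), \tag{9}
$$

conditioned on $|Uv|^2+|U_\perp v|^2\le58^2p$.

By the chi-square tail bound, $|v|\le20\sqrt p$ except with probability $Ce^{-cp}$. Likewise, for every $U$, a vector with law (9) has length at most $38\sqrt p$ except with probability $Ce^{-cp}$. When $|U_\perp v|\le20\sqrt p$, the last conditioning therefore changes (9) by at most $Ce^{-cp}$ in total variation.

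Finally,

$$
Ue-\kappa tUv=Un+(1-\kappa t)Uv .
$$

Under (9), this vector has law $\mathcal N(0,t(1-\kappa t)I)$, whatever $U$ is. ∎

### D. Proof of Theorem 2

**Upper bound.** Apply Lemma 3 to $\Gamma_*$ and divide the disturbance by $\sqrt{108}$. By Markov's inequality, it exceeds the budget with probability at most $1/6$ under every strategy. Lemma 2 and (1) give

$$
V^{\rm wa}_{\rm fb}\ge\frac{\Phi^{\rm wa}}{432\,(3\lceil\log_4m\rceil+1)} .
$$

Lemma 1 and $\Phi^{\rm in}=\Phi^{\rm wa}$ complete the upper bound. The claims for blind and intercepting targets follow from Theorem 1, since $\tau_N\le1$.

**The system for the lower bound.** Since $\Delta^{\rm wa}_N\ge1$, we may assume $N\ge384$. Now let $L$ be the largest integer with $24\cdot16^L\le N$, and put $r_i=8\cdot4^{2L-i}$ for $0\le i\le L$.

The state consists of a constant $\eta\sim\mathcal N(0,1)$ and a register storing the first component of each disturbance. The loss is the terminal squared error in $\eta$. Take consecutive disturbance blocks of lengths $r_0,r_0,r_1,\dots,r_{L-1}$. Their total length is less than $N$. Multiply each block of length $r$ by $\sqrt{12Lr}$, and call the results $\xi,n_0,\dots,n_{L-1}$. The budget becomes

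$$
\frac{|\xi|^2}{r_0}+\sum_{i<L}\frac{|n_i|^2}{r_i}\le12L. \tag{10}
$$

The informative measurements are as follows, with a fresh standard Gaussian $\nu$ in each.

1. After the first block, the sensor measures $\xi+\nu$.
2. At the start of block $n_i$, it commits to an $r_i\times r_0$ matrix $\widetilde P_i$ with orthonormal rows. At the end of that block, it measures $\widetilde P_i\xi+n_i+\nu$. We call this round $i$.
3. Its last control selects a unit vector $\widetilde\varphi$, and $z_N=\eta+\langle\widetilde\varphi,\xi\rangle+L^{-1/2}\nu$.

The matrices and vectors come from finite nets. We choose the nets so fine that rounding changes any product with a vector $\xi$ satisfying (10) by at most $L^{-1/2}$.

**Open-loop strategies.** Consider the watching Gaussian target with $\xi\sim\mathcal N(0,I)$, $n_i=-\widetilde P_i\xi$, and all other disturbances zero. The rounds then reveal nothing. Given the first measurement, $\langle\widetilde\varphi,\xi\rangle$ has variance $1/2$. Hence the final conditional variance of $\eta$ is at least $1/3$.

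Under an open-loop strategy, the matrices are independent of $\xi$. The left side of (10) then has mean $L+1\le2L$, so (10) fails with probability at most $1/6$. Lemma 2 gives $V^{\rm wa}_{\rm ol}\ge1/12$.

**A feedback strategy.** The sensor maintains an $r_i\times r_0$ matrix $P_i$ with orthonormal rows, an estimate $\hat a_i$ of $P_i\xi$, and a number $t_i$. Write $e_i=\hat a_i-P_i\xi$. Initially $P_0=I$, $\hat a_0$ is the first measurement, and $t_0=1$.

In round $i$, the sensor commits to the rounding of $P_i$. Its measurement is $P_i\xi+\bar n_i$, where

$$
\bar n_i=n_i+(\widetilde P_i-P_i)\xi+\nu .
$$

Subtracting this measurement from $\hat a_i$ gives $v=e_i-\bar n_i$. The sensor draws an independent Haar orthogonal matrix and divides its rows into equal blocks $O',O''$. It declares the round *active* if $|O''v|\le8\sqrt{r_i}$.

In an active round, it applies the rule of Lemma 4 to $O'v$, obtains $U$, and sets

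$$
P_{i+1}=UO'P_i,\qquad \hat a_{i+1}=UO'(\hat a_i-\kappa t_iv),\qquad t_{i+1}=t_i(1-\kappa t_i).
$$

In an inactive round, it uses the same formulas with $\kappa=0$ and a fixed coordinate projection $U$ of rank $r_i/4$.

At the end, it takes $\widetilde\varphi$ to be the rounded first row of $P_L$. It clips the first coordinate of $\hat a_L$ to $[-\sqrt{12Lr_0},\sqrt{12Lr_0}]$ and subtracts the result from $z_N$ to estimate $\eta$.

**The error stays hidden.** Fix any admissible watching target. Let $\mathcal H_i$ consist of its seed, $\eta$, the matrices $P_0,\dots,P_i$, and the earlier activity decisions. This information determines $\xi$, $n_i$ and $t_i$. We claim that $(\mathcal H_i,e_i)$ is within total variation distance $Ci\,e^{-cr_L}$ of a pair satisfying

$$
e_i\mid\mathcal H_i\sim\mathcal N(0,t_iI). \tag{11}
$$

This is exact for $i=0$. Each pair is obtained from the preceding one using fresh randomness, so total variation errors add. It suffices to analyze one round assuming (11) exactly.

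Condition on $\mathcal H_i$, $\bar n_i$, $O'$, $O''$ and $O''e_i$. This determines whether the round is active and leaves $O'e_i\sim\mathcal N(0,t_iI)$. An inactive round therefore preserves (11).

Except with probability $Ce^{-cr_i}$, chi-square tail bounds give

$$
|O''e_i|\le\sqrt{r_i},\qquad |O'\bar n_i|\le\sqrt2\,|O''\bar n_i| .
$$

The second inequality uses the independence of the Haar matrix from $\bar n_i$. In an active round these inequalities imply $|O''\bar n_i|\le9\sqrt{r_i}$, and hence

$$
|O'\bar n_i|\le18\sqrt{r_i/2}.
$$

Lemma 4 applies with $p=r_i/2$ and proves the claim.

**The error becomes small.** By (10), at least $L/2$ rounds have $|n_i|^2\le24r_i$. Under (11), we have $|e_i-\nu|\le2\sqrt{r_i}$ except with probability $Ce^{-cr_i}$. When both inequalities hold,

$$
|v|\le(2+\sqrt{24}+1)\sqrt{r_i}<8\sqrt{r_i},
$$

so the round is active. Each active round increases $1/t_i$ by at least $\kappa$. Thus $t_L\le2/(\kappa L)$ except with probability $CL^2e^{-cr_L}$.

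Clipping does not increase the error in the first coordinate of $P_L\xi$, and it bounds the squared error by $48Lr_0$. Including the final rounding and measurement noise, (11) gives

$$
\mathbb E(\hat\eta-\eta)^2\le\frac CL+CL^3r_0e^{-cr_L}.
$$

Since $r_0=8\cdot16^L$ and $r_L=8\cdot4^L$, this is $O(1/L)$, uniformly over admissible watching targets. The final measurement noise ensures that $V^{\rm wa}_{\rm fb}>0$. Hence $V^{\rm wa}_{\rm ol}/V^{\rm wa}_{\rm fb}\ge cL$, and $L$ has order $\log N$. ∎
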